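\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{setting}[definition]{Setting}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\trdeg}{trdeg}

\title{Obstructions to Zero Boundary Values and a Sharp Penalty Threshold for Rational Networks in the Deep Ritz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
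Dondl, M\"uller and Zeinhofer proved that the Deep Ritz Method with ReLU networks converges for every diverging boundary penalty, using networks with exactly zero boundary values. We show how far this extends to other activation functions in dimension $d\ge2$. For tanh, sigmoid, softplus, SiLU, Mish, GELU and sine, no nonzero network of any depth and width vanishes on an open piece of a sphere, or on any other non-flat piece of an algebraic hypersurface. We also characterize the locally Lipschitz activations whose networks with zero boundary values are dense on all bounded open sets. On planar polygons, with $L$ hidden layers of width $n$ and unrestricted weights, the method converges for the $p$-Laplacian for every smooth non-polynomial activation if the penalty satisfies $\lambda_n\to\infty$ and $\log\lambda_n=o(n^L)$. For rational activations on non-convex polygons, the latter condition is also necessary.
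\end{abstract}

\section{Introduction}

The Deep Ritz Method of E and Yu \cite{EY} replaces the function space of a variational problem by a class of neural networks. Dirichlet conditions are usually imposed through a penalty, which we describe for the $p$-Laplacian. Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, $p\in(1,\infty)$ and $f\in W^{1,p}(\Omega)^*$. We look for the minimizer $u^f$ of
\[
F^f(u)=\frac1p\int_\Omega|\nabla u|^p\,\mathrm dx-f(u)
\]
over $W^{1,p}_0(\Omega)$. Given classes of networks $A_n$ and penalties $\lambda_n\to\infty$, the method approximately minimizes
\begin{equation}\label{eq:pen}
F_n^f(u)=F^f(u)+\lambda_n\norm{u}_{L^p(\partial\Omega)}^p,\qquad u\in A_n .
\end{equation}
Dondl, M\"uller and Zeinhofer \cite{DMZ} proved convergence to $u^f$, uniformly across bounded families of right-hand sides, under the following assumption, on which their results for general energies also rest:
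\begin{equation}\tag{A1}\label{A1}
\text{every $v\in W^{1,p}_0(\Omega)$ is a $W^{1,p}$-limit of $v_n\in A_n$ with }\lambda_n\norm{v_n}^p_{L^p(\partial\Omega)}\to0 .
\end{equation}
They verify \eqref{A1} for ReLU networks and all $(\lambda_n)$ by showing that the ReLU networks lying in $W_0^{1,p}(\Omega)$ are dense in that space. They leave open which other activations have this property \cite[Section 2.2]{DMZ}, and they caution that in general the penalty cannot be arbitrary \cite[Remark 6]{DMZ}. We address both points, at every depth.

The analysis of boundary penalties goes back to Babu\v ska \cite{Bab}. For networks, convergence was shown in \cite{MZ19}, and error estimates were obtained in \cite{MZ21,Duan,KZ,Woj}. In particular, \cite{MZ21} exhibits a trade-off in an upper bound for polynomially growing penalties, but this does not show that a stronger penalty fails. The instability observed numerically in \cite{CZ} is attributed there to the optimizer. Exact boundary values are commonly obtained by multiplying a network by a function that vanishes on $\partial\Omega$, see for example \cite{HN}, which changes the ansatz class. Work on identifiability \cite{Fef,VB} asks which networks vanish on the whole input space, whereas we have only a hypersurface at our disposal.

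Our first two results concern exact boundary values. For a locally Lipschitz activation, networks with zero boundary values are dense on all bounded open sets if and only if some non-constant network of one variable is constant on an interval (Theorem~\ref{thm:char}). This excludes analytic activations, but it leaves open whether they work on a domain as simple as the ball. Theorem~\ref{thm:rigid} shows that seven standard ones fail there completely: a network of any size is determined by its values on an arbitrarily small curved algebraic piece of the boundary. Consequently, if the weights are bounded for each $n$ and the penalty grows fast enough, the method converges to zero for every $f$ on such domains (Corollary~\ref{cor:collapse}). The proof uses Ax's theorem \cite{Ax} and an analogue for the error function.

Our third result is quantitative. On a planar polygon, with $L$ hidden layers of width $n$ and unrestricted weights, the condition
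\begin{equation}\label{eq:threshold}
\log\lambda_n=o(n^L)
\end{equation}
implies \eqref{A1} for every smooth non-polynomial activation (Theorem~\ref{thm:upper}). With one additional layer of width $2d$, the same holds on every bounded Lipschitz domain in $\R^d$. This range cannot be enlarged at all. For rational activations, as used in \cite{BNT}, the method converges on a non-convex polygon for $f\equiv1$ if and only if \eqref{eq:threshold} holds. If instead $n^{-L}\log\lambda_n\to\infty$, it solves the Dirichlet problem on the polygon cut along the prolongations of its edges (Theorem~\ref{thm:sharp}). We know of no earlier necessary and sufficient condition on the penalty for deep networks.

The threshold is sharp for the class of smooth activations, though not for each member: with unrestricted weights and two hidden layers, tanh and GELU tolerate every penalty (Proposition~\ref{prop:sat}). As in \cite{DMZ}, we assume exact integration and near-global minimization. We make no claims about training or floating point arithmetic.

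Section~\ref{sec:prelim} collects notation and tools. Sections~\ref{sec:exact} and~\ref{sec:penalty} treat exact boundary values and penalties, and Section~\ref{sec:examples} gives examples. The argument for GELU is in the appendix.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Sobolev spaces and domains}

Throughout, $d\ge2$, $p\in(1,\infty)$, and $\norm{\cdot}$ is the norm of $W^{1,p}(\Omega)$. A \emph{polygon} is a bounded, connected Lipschitz domain in $\R^2$ whose boundary consists of finitely many closed segments, its edges.

\begin{definition}\label{def:geometry}
A \emph{curved algebraic piece} is a connected real analytic hypersurface $\Gamma\subset\R^d$ that lies in the zero set of a nonzero polynomial but in no hyperplane. A bounded Lipschitz domain $\Omega$ is \emph{re-entrant} if, in suitable Euclidean coordinates, there are $a>0$ and a ball $U\subset\R^{d-2}$ with
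\[
(-a,0)\times U\times\{0\}\subset\partial\Omega,\qquad (0,a)\times U\times\{0\}\subset\Omega .
\]
For $d=2$ we omit the factor $U$ and set $|U|=1$.
\end{definition}

A non-convex polygon is re-entrant, as one sees by prolonging an edge past a vertex with interior angle greater than $\pi$. So is its product with a cube. We will use the following density criterion.

\begin{lemma}\label{lem:gen}
Let $O\subset\Omega$ be bounded open sets. For every $x_0\in O$, let $\beta_{x_0}$ be a Lipschitz function on $\overline\Omega$ that is smooth and nonzero near $x_0$. Then the closed span in $W^{1,p}(\Omega)$ of the functions $r\beta_{x_0}$, with $r$ a polynomial, contains $W_0^{1,p}(O)$.
\end{lemma}
\begin{proof}
Smooth functions are locally $C^1$-limits of polynomials, so the closed span contains $r\beta_{x_0}$ for all $r\in C^\infty(\R^d)$. It therefore contains all test functions supported close to $x_0$. A partition of unity finishes the proof.
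\end{proof}

\subsection{Neural networks}

A \emph{network} with activation $\rho$ and $L$ hidden layers is a function $T_{L+1}\circ\rho\circ T_L\circ\dots\circ\rho\circ T_1$, where the $T_l$ are real affine maps and $\rho$ acts componentwise. Its depth in the convention of \cite{DMZ} is $L+1$. It is \emph{shallow} if $L=1$. We write $\sigma(t)=(1+e^{-t})^{-1}$ for the sigmoid and $s(t)=\log(1+e^t)$ for softplus. SiLU, Mish and GELU are the functions
\[
t\sigma(t),\qquad t\tanh s(t),\qquad \frac{t}{\sqrt{2\pi}}\int_{-\infty}^te^{-\tau^2/2}\,\mathrm d\tau .
\]
The next lemma is classical, see \cite[Section 3]{Pin}.

\begin{lemma}[Emulation of polynomials]\label{lem:poly}
Let $\rho\in C^\infty(\R)$ be non-polynomial. There is $b\in\R$ with the following property. For $m\in\mathbb N_0^k$, every polynomial on $\R^k$ of degree at most $m_j$ in $z_j$ is the $C^1_{\mathrm{loc}}$-limit, as $h\to0$, of affine functions of the $\prod_j(m_j+1)-1$ neurons $\rho(b+h\,\nu\cdot z)$, where $\nu\in\mathbb N_0^k$ and $0\ne\nu\le m$.
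\end{lemma}
\begin{proof}
By the theorem of Corominas and Sunyer Balaguer, see \cite{Pin}, there is a point $b$ at which no derivative of $\rho$ vanishes. For $\alpha\le m$ we have, in $C^1_{\mathrm{loc}}$,
\[
h^{-|\alpha|}\sum_{\nu\le\alpha}(-1)^{|\alpha-\nu|}\binom\alpha\nu\rho(b+h\,\nu\cdot z)\to\rho^{(|\alpha|)}(b)\,z^\alpha .\qedhere
\]
\end{proof}

Composition is continuous in $C^1_{\mathrm{loc}}$, so the lemma can be applied layer by layer.

\subsection{The penalized problem}

Let $\Omega$ be a bounded Lipschitz domain and $0\in A_n\subset W^{1,p}(\Omega)$. We always assume $2\le\lambda_n\to\infty$, and we fix tolerances $\delta_n\in(0,1]$ with $\delta_n\searrow0$. Functions $u_n\in A_n$ are \emph{quasi-minimizers} if $F_n^f(u_n)\le\inf_{A_n}F_n^f+\delta_n$. Then $F_n^f(u_n)\le1$, and Friedrichs' inequality gives
\begin{equation}\label{eq:apriori}
\norm{u_n}+\lambda_n\norm{u_n}^p_{L^p(\partial\Omega)}\le C_R\qquad\text{whenever }\norm f_{W^{1,p}(\Omega)^*}\le R .
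\end{equation}
Set
\[
\err_n(v)=\inf_{u\in A_n}\Big(\norm{u-v}+\lambda_n\norm u^p_{L^p(\partial\Omega)}\Big).
\]
Assumption \eqref{A1} says that $\err_n(v)\to0$ for all $v\in W_0^{1,p}(\Omega)$. Each $\err_n$ is $1$-Lipschitz, so the set of all $v$ with $\err_n(v)\to0$ is closed.

\begin{theorem}[{\cite[Theorems 7 and 12, Section 5.2]{DMZ}}]\label{thm:DMZ}
Under \eqref{A1}, quasi-minimizers of \eqref{eq:pen} converge to $u^f$ weakly in $W^{1,p}(\Omega)$. They converge in $L^p(\Omega)$ uniformly for $f$ in bounded subsets of $L^{p'}(\Omega)$.
\end{theorem}

\section{Networks with Zero Boundary Values}\label{sec:exact}

We begin with the question of which activations can replace ReLU on all bounded open sets.

\begin{theorem}[Characterization]\label{thm:char}
For a locally Lipschitz activation $\rho$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every bounded open $\Omega\subset\R^d$, the networks lying in $W_0^{1,p}(\Omega)$ are dense in $W_0^{1,p}(\Omega)$.
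\item This holds for at least one re-entrant domain.
\item There is a non-constant network $g\colon\R\to\R$ that is constant on some nonempty open interval.
\end{enumerate}
If $g$ has $L$ hidden layers, then $L+1$ hidden layers suffice in \textup{(i)}.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). If (iii) fails, a network that vanishes on $(-a,0)\times U\times\{0\}$ vanishes on $\R\times U\times\{0\}$. On a re-entrant domain, all limits of networks with zero boundary values then have zero trace on the interior set $(0,a)\times U\times\{0\}$. Hence (ii) fails.

Assume (iii). Then $\rho$ is not a polynomial. We recall from the standard argument in \cite{Pin} that every smooth function is a limit of shallow networks in $C(\overline B)\cap W^{1,p}(B)$, where $B\supset\overline\Omega$ is a ball. Indeed, $\rho(w\cdot x+b)$ depends continuously on $b$ in this space, so the closure of the shallow networks contains $(\rho*\eta)(w\cdot x+b)$ for every test function $\eta$. Differentiating in $w$ at $w=0$ yields $(\rho*\eta)^{(|\alpha|)}(b)\,x^\alpha$, and for each $\alpha$ the coefficient is nonzero for some $\eta$ and $b$.

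After affine changes, $g=0$ on $[-1,1]$. Let $Z$ be the closed span in $W^{1,p}(\Omega)$ of the functions $g\circ v$, where $v$ is a shallow network with $|v|<1$ on $\partial\Omega$. Their linear combinations are networks with $L+1$ hidden layers whose restrictions to $\Omega$ have compact support. It remains to show $C_c^\infty(\Omega)\subset Z$.

Let $\varphi\in C_c^\infty(\Omega)$ and $|\tau|<1$, and approximate $\varphi-\tau$ by shallow networks $v_k$ as above. Then $g\circ v_k\in Z$ for large $k$. These functions are bounded in $W^{1,p}(\Omega)$ and converge uniformly to $g(\varphi-\tau)$. Since $Z$ is weakly closed, $g(\varphi-\tau)\in Z$. Integrating in $\tau$ gives $G\circ\varphi\in Z$, where $G=g*\eta$ and $\eta\in C_c^\infty(-1,1)$. Choose $\eta$ and $t_0$ with $G'(t_0)\neq0$. Given $\psi\in C_c^\infty(\Omega)$, take $\varphi\in C_c^\infty(\Omega)$ equal to $t_0$ on the support of $\psi$. Then
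\[
Z\ni h^{-1}\big(G(\varphi+h\psi)-G(\varphi)\big)\to G'(t_0)\,\psi\qquad\text{in }C^1(\overline\Omega).\qedhere
\]
\end{proof}

On a ball, analyticity alone is no obstruction, since the polynomials $(1-|x|^2)r(x)$ are dense in $W_0^{1,p}$. The main result of this section shows that the usual analytic networks nevertheless fail there.

\begin{theorem}[Boundary rigidity]\label{thm:rigid}
Let $\rho$ be tanh, sigmoid, softplus, SiLU, Mish, GELU or sine, and let $\Gamma\subset\R^d$ be a curved algebraic piece. If two networks, of any depths and widths, agree on $\Gamma$, then they agree on $\R^d$. In particular, if $\Omega$ is a bounded Lipschitz domain with $\Gamma\subset\partial\Omega$, the only network in $W_0^{1,p}(\Omega)$ is zero.
\end{theorem}

Both hypotheses on $\Gamma$ are needed: $\rho(x_1)-\rho(0)$ vanishes on a hyperplane, and every network is constant on its own level sets. We use the following case of Ax's theorem. All transcendence degrees are taken over $\C$.

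\begin{theorem}[{Ax \cite[Theorem 3]{Ax}}]\label{thm:Ax}
Let $g_1,\dots,g_k$ be complex-valued real analytic functions on a connected real analytic manifold, and suppose that no nontrivial rational linear combination of them is constant. If their Jacobian has generic rank $m$, then
\[
\trdeg\C(g_1,\dots,g_k,e^{g_1},\dots,e^{g_k})\ge k+m .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
GELU is treated in Appendix~\ref{app:gelu}. For the other activations, we show that a network is an affine function of $x$ with coefficients that are algebraically independent of $x$, even after restriction to $\Gamma$.

Let $\mathcal O$ be the ring of complex-valued real analytic functions on $\R^d$, and let a bar denote restriction to $\Gamma$. Both $\mathcal O$ and its counterpart on $\Gamma$ are integral domains. For $t_1,\dots,t_k\in\mathcal O$ put
\[
\mathcal R_k=\{a\in\mathcal O\mid a\text{ is algebraic over }\C(t_1,\dots,t_k)\},\qquad
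\mathcal M_k=\mathcal R_k+x_1\mathcal R_k+\dots+x_d\mathcal R_k .
\]
A \emph{chain} is a list of pairs $(g_j,t_j)\in\mathcal O^2$, $j=1,\dots,k$, with $k\ge d$ and the following properties:
\begin{itemize}
\item $(g_j,t_j)=(x_j,e^{x_j})$ for $j\le d$;
\item for $j>d$, either $g_j\in\mathcal M_{j-1}$ and $t_j=e^{g_j}$, or $e^{g_j}\in\mathcal R_{j-1}$ and $t_j=g_j$;
\item no nontrivial rational combination of $\bar g_1,\dots,\bar g_k$ is constant.
\end{itemize}
The first $d$ pairs form a chain because $\Gamma$ lies in no hyperplane. In every chain, $g_j\in\mathcal M_k$ and $e^{qg_j}\in\mathcal R_k$ for all $q\in\Q$.

\emph{Step 1: $\bar t_1,\dots,\bar t_k$ are algebraically independent over $\C(\bar x)$.} We use induction on $k$, and first observe that all $\bar g_j$ and $e^{\bar g_j}$ are algebraic over $\C(\bar x,\bar t_1,\dots,\bar t_k)$. This is clear for $k=d$. For $k>d$, the induction hypothesis shows that a nontrivial polynomial equation over $\C[t_1,\dots,t_{k-1}]$ remains nontrivial on $\Gamma$. Elements of $\mathcal R_{k-1}$ therefore restrict to elements algebraic over $\C(\bar t_1,\dots,\bar t_{k-1})$, and the observation follows. The Jacobian of $(\bar g_j)$ has rank $d-1$, so Theorem~\ref{thm:Ax} gives
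\[
\trdeg\C(\bar x,\bar t_1,\dots,\bar t_k)\ge k+d-1 .
\]
Since $\Gamma$ is algebraic, $\trdeg\C(\bar x)=d-1$, and the claim follows.

\emph{Step 2: restriction is injective on $\mathcal M_k$.} A nonzero $a\in\mathcal R_k$ satisfies an equation $\sum_iP_i(t)a^i=0$ with polynomials $P_i$ and $P_0\ne0$. If $\bar a=0$, then $P_0(\bar t)=0$, contrary to Step 1. So restriction is injective on $\mathcal R_k$.

By Step 1, the field $\C(\bar x)$ and the field generated by the restrictions of $\mathcal R_k$ are algebraically independent over $\C$. As $\C$ is algebraically closed, they are linearly disjoint \cite[Chapter VIII, \S4]{Lang}. The functions $1,\bar x_1,\dots,\bar x_d$ are linearly independent over $\C$, again because $\Gamma$ lies in no hyperplane. Thus $\bar a_0+\sum_j\bar a_j\bar x_j=0$ with $a_j\in\mathcal R_k$ forces all $\bar a_j$, and hence all $a_j$, to vanish.

\emph{Step 3: if $g\in\mathcal O$ satisfies $g\in\mathcal M_k$ or $e^g\in\mathcal R_k$, then both hold after extending the chain by at most one pair.} If $\bar g\notin\C+\sum_j\Q\bar g_j$, we append $(g,e^g)$ in the first case and $(g,g)$ in the second. Otherwise, some $h=g-c-\sum_jq_jg_j$ with $c\in\C$ and $q_j\in\Q$ vanishes on $\Gamma$. If $g\in\mathcal M_k$, then $h=0$ by Step 2. If $e^g\in\mathcal R_k$, Step 2 applies to $e^h-1\in\mathcal R_k$ and gives $e^h=1$, so again $h=0$. In both cases $g=c+\sum_jq_jg_j$, whence $g\in\mathcal M_k$ and $e^g\in\mathcal R_k$.

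\emph{Step 4: conclusion.} Let $v\in\mathcal M_k$ be real-valued. Apply Step 3 successively to $v$, $iv$ and $s(v)$, noting that $e^{s(v)}=1+e^v$. We obtain a chain of some length $l$ with $e^v,e^{iv}\in\mathcal R_l$ and $s(v)\in\mathcal M_l$. The functions $\tanh v$, $\sigma(v)$, $\sin v$ and $\tanh s(v)$ are analytic and are rational in $e^v$ or $e^{iv}$, so they lie in $\mathcal R_l$. Since $\mathcal M_l$ is an $\mathcal R_l$-module, it contains $v\sigma(v)$ and $v\tanh s(v)$. In all six cases, $\rho(v)\in\mathcal M_l$.

By induction over the neurons, any two networks belong to a common $\mathcal M_l$. Step 2 applies to their difference.
\end{proof}

\begin{corollary}[Collapse for bounded weights]\label{cor:collapse}
Let $\rho$ and $\Omega$ be as in Theorem~\ref{thm:rigid}. Let $A_n$ consist of the networks of an arbitrary architecture, depending on $n$, whose parameters are bounded by an arbitrary $B_n<\infty$. Then there are numbers $\Lambda_n$ such that, if $\lambda_n\ge\Lambda_n$ for all $n$, quasi-minimizers converge to zero in $W^{1,p}(\Omega)$, uniformly for $f$ in bounded subsets of $W^{1,p}(\Omega)^*$.
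\end{corollary}
\begin{proof}
The set $\{u\in A_n\mid\norm u\ge1/n\}$ is compact in $C^1(\overline\Omega)$. By Theorem~\ref{thm:rigid}, there is $\mu_n>0$ with $\norm u_{L^p(\partial\Omega)}^p\ge\mu_n$ on this set. Put $\Lambda_n=n/\mu_n$. For $n>C_R$, estimate \eqref{eq:apriori} forces $\norm{u_n}<1/n$.
\end{proof}

\section{A Sharp Threshold for the Boundary Penalty}\label{sec:penalty}

The numbers $\Lambda_n$ above are not explicit. We now allow arbitrary weights and find the exact range of penalties that works for all smooth non-polynomial activations.

\begin{setting}\label{set}
Let $\rho\in C^\infty(\R)$ be non-polynomial and fix $L\ge1$. Assume one of the following.
\begin{enumerate}
\item[\textup{(P)}] $\Omega\subset\R^2$ is a polygon, and $A_n$ consists of all networks with $L$ hidden layers of width $n$.
\item[\textup{(G)}] $\Omega\subset\R^d$ is a bounded Lipschitz domain, and $A_n$ consists of all networks with one hidden layer of width $2d$ followed by $L$ hidden layers of width $n$.
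\end{enumerate}
In case \textup{(P)}, let $\Omega^\flat$ be obtained from $\Omega$ by removing every line that contains an edge.
\end{setting}

\begin{theorem}[Sufficient condition]\label{thm:upper}
In Setting~\ref{set}, the condition $\log\lambda_n=o(n^L)$ implies \eqref{A1}.
\end{theorem}
\begin{proof}
\emph{Step 1: a composed cut-off.} We integrate a binomial tail, the polynomial used for error reduction in complexity theory, see for example \cite{BNRW}. Put
\[
H_m(t)=\sum_{j=m}^{2Lm}\binom{2Lm}{j}t^j(1-t)^{2Lm-j},\qquad Q_m(t)=\int_0^tH_m(\tau)\,\mathrm d\tau,
\]
and let $G_m$ be the $L$-fold composition of $Q_m$. On $[0,1]$, the function $H_m$ increases from $0$ to $1$. By the law of large numbers, it tends to $0$ for $t<1/(2L)$ and to $1$ for $t>1/(2L)$, locally uniformly. Hence $Q_m$ maps $[0,1]$ into itself and converges uniformly to $(t-1/(2L))_+$. By the chain rule, on $[0,1]$,
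\begin{equation}\label{eq:G1}
0\le G_m'\le1,\qquad G_m(t)\to(t-\tfrac12)_+,\qquad G_m'(t)\to\mathbf 1_{\{t>1/2\}}\quad(t\ne\tfrac12).
\end{equation}
Let $\kappa=1/(2eL)$. The union bound gives $H_m(t)\le\binom{2Lm}mt^m\le(t/\kappa)^m$, so $Q_m(\kappa t)\le\kappa t^{m+1}$ for $t\in[0,1]$. Iterating, we obtain
\begin{equation}\label{eq:G2}
0\le G_m\le e^{-m^L}\qquad\text{on }[0,\kappa/e].
\end{equation}

\emph{Step 2: localization.} Fix $x_0\in\Omega$. We choose polynomials $q,\xi$ and $\varepsilon>0$ such that
\begin{equation}\label{eq:sep}
q(x_0)\ne0,\qquad\xi(x_0)=0,\qquad\text{and}\qquad q(x)=0\ \text{ or }\ |\xi(x)|\ge\varepsilon\quad\text{for all }x\in\partial\Omega .
\end{equation}
In case (G), take $q=1$ and $\xi(x)=|x-x_0|^2$. In case (P), let $q$ be the product of affine functions defining those edge lines that miss $x_0$, and let $\xi(x)=w\cdot(x-x_0)$, where $w$ is orthogonal to no edge. Each remaining edge lies on a line through $x_0$ but does not contain $x_0$. So $\xi$ has no zero on it, and \eqref{eq:sep} follows by compactness.

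Let $M>\max_{\overline\Omega}|\xi|$ and $h(z)=(1-z^2/M^2)^k$, with $k\ge1$ so large that $h(z)\le\kappa/e$ for $\varepsilon\le|z|\le M$. The functions
\[
\beta_{x_0}=q\,\big(h\circ\xi-\tfrac12\big)_+
\]
satisfy the hypothesis of Lemma~\ref{lem:gen} with $O=\Omega$. It therefore suffices to prove $\err_n(v)\to0$ for a finite sum $v=\sum_{i=1}^Ir_iq_i(h_i\circ\xi_i-\frac12)_+$ with polynomials $r_i$. Define
\[
v_m=\sum_{i=1}^Ir_iq_i\,G_m(h_i\circ\xi_i).
\]
Level sets of non-constant polynomials are null sets, so \eqref{eq:G1} and dominated convergence give $\norm{v_m-v}\to0$. By \eqref{eq:G2} and \eqref{eq:sep}, we have $|v_m|\le Ce^{-m^L}$ on $\partial\Omega$. Here and below, constants may depend on $v$ but not on $m$.

\emph{Step 3: realization by networks.} We compute $v_m$ from $(x,z_1,\dots,z_I)$, with $z_i=\xi_i(x)$, by $L$ polynomial maps. The first replaces each $z_i$ by $Q_m(h_i(z_i))$, each later one replaces $z_i$ by $Q_m(z_i)$, and all of them keep $x$. We merge the output map $\sum_ir_i(x)q_i(x)z_i$ into the last one.

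Every component of these $L$ maps is a sum of at most $I$ polynomials, each of bounded degree in $x$ and involving at most one $z_i$, in degree $O(m)$. By Lemma~\ref{lem:poly}, each map is a $C^1_{\mathrm{loc}}$-limit of shallow networks of width at most $C_1m$. In case (P), the $\xi_i$ are affine. In case (G), they are affine in $(x_j,x_j^2)_{j\le d}$, and Lemma~\ref{lem:poly} produces this vector with $2d$ neurons. In both cases, $v_m$ lies in the $C^1(\overline\Omega)$-closure of $A_n$ when $m=\lfloor n/C_1\rfloor$. Consequently,
\[
\err_n(v)\le\norm{v_m-v}+C\lambda_ne^{-pm^L}\to0 .\qedhere
\]
\end{proof}

The main result of this section is that Theorem~\ref{thm:upper} cannot be improved, in either case and for any $L$.

\begin{theorem}[Sharp threshold]\label{thm:sharp}
In Setting~\ref{set}, let $\rho$ be rational and $\Omega$ re-entrant. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
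\item $\log\lambda_n=o(n^L)$.
\item Assumption \eqref{A1} holds.
\item Quasi-minimizers converge to $u^f$ in $L^p(\Omega)$, uniformly for $f$ in bounded subsets of $L^{p'}(\Omega)$.
\item For $f\equiv1$, some sequence of quasi-minimizers converges to $u^f$ in $L^p(\Omega)$.
\end{enumerate}
In case \textup{(P)}, if $n^{-L}\log\lambda_n\to\infty$, then for every $f\in W^{1,p}(\Omega)^*$ quasi-minimizers converge weakly in $W^{1,p}(\Omega)$ to the minimizer of $F^f$ over $W_0^{1,p}(\Omega^\flat)$.
\end{theorem}

The proof compares a network at mirror points on the boundary and in the interior. Its key inequality \eqref{eq:newman} comes from Newman's lower bound for rational approximation of $|t|$ \cite{New}.

\begin{lemma}[Reflection]\label{lem:reflect}
In Setting~\ref{set}, let $\rho$ be rational. Suppose that, in some Euclidean coordinates,
\[
\Sigma=J\times U\times\{0\}\subset\Omega,\qquad(-J)\times U\times\{0\}\subset\partial\Omega,
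\]
where $J\subset(0,\infty)$ is an open interval and $U\subset\R^{d-2}$ is a ball. Let $u_n\in A_n$ converge weakly to $u$ in $W^{1,p}(\Omega)$, with $\lambda_n\norm{u_n}_{L^p(\partial\Omega)}^p$ bounded. Then the trace of $u$ on $\Sigma$ satisfies
\[
\int_{\{(t,y)\in J\times U\,\mid\, u(t,y,0)\ne0\}}\frac{\mathrm dt\,\mathrm dy}{t}\le C\liminf_{n\to\infty}\frac{n^L}{\log\lambda_n},
\]
where $C$ depends only on $\rho$, $d$, $L$, $p$ and $|U|$.
\end{lemma}
\begin{proof}
The degree of a univariate rational function is subadditive under sums and multiplicative under composition. Hence $u_n$ restricts on every line to a rational function of degree at most $D_n=2d(\deg\rho)^{L+1}n^L$.

For $z\in\C\setminus\{0\}$, the triangle inequality and scaling give
\[
\int_0^\infty\bigg|\log\Big|\frac{t-z}{t+z}\Big|\bigg|\frac{\mathrm dt}t\le\int_0^\infty\log\Big|\frac{t+1}{t-1}\Big|\frac{\mathrm dt}t=\frac{\pi^2}2 ,
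\]
and for $z=0$ the left side vanishes. Summing over zeros and poles, we find for every rational function $r\neq0$ of degree at most $D_n$ that
\begin{equation}\label{eq:newman}
\int_0^\infty\bigg|\log\Big|\frac{r(t)}{r(-t)}\Big|\bigg|\frac{\mathrm dt}t\le\pi^2D_n .
\end{equation}
Let $S_n$ be the set of $(t,y)\in J\times U$ with
\[
|u_n(t,y,0)|\ge\lambda_n^{-1/(4p)}\qquad\text{and}\qquad|u_n(-t,y,0)|\le\lambda_n^{-1/(2p)} .
\]
If $u_n(\cdot,y,0)$ vanishes identically, this $y$ does not occur in $S_n$. For all other $y$ we apply \eqref{eq:newman}, and integration in $y$ gives
\[
\frac{\log\lambda_n}{4p}\int_{S_n}\frac{\mathrm dt\,\mathrm dy}t\le\pi^2D_n|U| .
\]
By Chebyshev's inequality, the second condition defining $S_n$ fails only on a set of measure $O(\lambda_n^{-1/2})$. The trace map $W^{1,p}(\Omega)\to L^p(\Sigma)$ is compact, so $u_n\to u$ in measure on $\Sigma$. Thus $\mathbf 1_{S_n}\to1$ in measure on $\{u\ne0\}$, and Fatou's lemma concludes the proof.
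\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Theorems~\ref{thm:upper} and~\ref{thm:DMZ} give (i)$\Rightarrow$(ii)$\Rightarrow$(iii), and (iii) implies (iv). Assume (iv). By \eqref{eq:apriori}, the quasi-minimizers satisfy the hypotheses of Lemma~\ref{lem:reflect} with $u=u^f$ and $J=(0,a)$. On every ball contained in $\Omega$, the comparison principle bounds $u^f$ from below by the positive radial solution for that ball. So the trace of $u^f$ is positive almost everywhere on $\Sigma$. Since $\int_0^a\mathrm dt/t=\infty$, the lemma yields $n^L/\log\lambda_n\to\infty$, which is (i).

Now assume (P) and $n^{-L}\log\lambda_n\to\infty$. Quasi-minimizers are bounded by \eqref{eq:apriori}. Let $u$ be the weak limit of a subsequence, to which we now restrict. Then $u\in W_0^{1,p}(\Omega)$, again by \eqref{eq:apriori}. Consider a point of $\Omega$ on a line containing an edge. Place the origin halfway between this point and the midpoint of the edge. Lemma~\ref{lem:reflect}, whose proof applies equally to subsequences, shows that $u=0$ on a short segment of the line around the given point. The components of $\Omega^\flat$ are finitely many convex polygons, and we have shown that $u$ has zero trace on the boundary of each. Hence $u\in W_0^{1,p}(\Omega^\flat)$.

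Let $q$ be the product of affine functions defining all edge lines. For every polynomial $r$, the product $rq$ vanishes on $\partial\Omega$ and, by Lemma~\ref{lem:poly}, lies in the $C^1(\overline\Omega)$-closure of $A_n$ for large $n$. Thus $\err_n(rq)=0$ eventually. Lemma~\ref{lem:gen}, with $O=\Omega^\flat$ and $\beta_{x_0}=q$, gives $\err_n(v)\to0$ for all $v\in W_0^{1,p}(\Omega^\flat)$. As $F^f$ is continuous and weakly lower semicontinuous, we obtain for all such $v$
\[
F^f(u)\le\liminf_{n\to\infty} F_n^f(u_n)\le\limsup_{n\to\infty}\,\inf_{A_n}F_n^f\le F^f(v).
\]
The minimizer over $W_0^{1,p}(\Omega^\flat)$ is unique by strict convexity, so the whole sequence converges.
\end{proof}

\begin{remark}
For $L+1$ hidden layers of equal width $n$ on a general Lipschitz domain, case (G) shows that $\log\lambda_n=o(n^L)$ is sufficient. For rational $\rho$ and re-entrant $\Omega$, the proof above shows that $\log\lambda_n=o(n^{L+1})$ is necessary. For equal widths we have closed this gap only on planar polygons.
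\end{remark}

Activations that saturate can exceed the threshold, because networks of fixed size then emulate a kink. For the uniform norm this idea is developed in \cite{ZLZ}.

\begin{proposition}\label{prop:sat}
Let $\rho\in C^\infty(\R)$. Suppose that $H=\rho$ or $H=\rho'$ has distinct finite limits at $\pm\infty$, and that $tH'(t)\to0$ as $|t|\to\infty$. Let $\Omega$ be a bounded Lipschitz domain, and let $A_n$ consist of all networks with $L\ge2$ hidden layers of width $n$. Then \eqref{A1} holds for every sequence $(\lambda_n)$.
\end{proposition}
\begin{proof}
Normalize $H$ affinely so that $H(-\infty)=0$ and $H(\infty)=1$. As $K\to\infty$, the functions $tH(Kt)$ tend to $t_+$, and their derivatives converge boundedly for $t\ne0$. Let $\{\ell_1>0,\dots,\ell_{2d}>0\}\subset\Omega$ be a cube, with affine $\ell_j$, and let $r$ be a polynomial. Then
\[
r\prod_j\ell_jH(K\ell_j)\to r\prod_j(\ell_j)_+\qquad\text{in }W^{1,p}(\Omega).
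\]
The left side is a fixed polynomial in the vector $(x,H(K\ell_1),\dots,H(K\ell_{2d}))$. This vector is a $C^1_{\mathrm{loc}}$-limit of shallow networks of width $5d$, where we use difference quotients in the case of $\rho'$. By Lemma~\ref{lem:poly}, the left side lies in the closure of some $A_N$ with $N$ independent of $K$. Hence every finite sum $v$ of functions $r\prod_j(\ell_j)_+$ lies in the $W^{1,p}$-closure of a single $A_N$. Since $v$ has zero trace, $\err_n(v)=0$ for $n\ge N$. Lemma~\ref{lem:gen} completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Activations that allow zero boundary values}

Let $\rho$ be locally Lipschitz and non-polynomial, but equal to a polynomial of degree less than $k$ on some interval. Examples are ReLU and its integer powers, leaky ReLU and ELU. For small steps, the $k$-th finite difference of $\rho$ vanishes on an interval. It cannot vanish identically for all small steps, since then $\rho^{(k)}=0$ as a distribution. So condition (iii) of Theorem~\ref{thm:char} holds with one hidden layer. It also holds for softsign, $\rho(t)=t/(1+|t|)$, because $2\rho(2t+1)-\rho(t)$ equals $1$ for $t\ge0$ and tends to $-1$ as $t\to-\infty$.

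For all these activations, depth $3$ therefore suffices on bounded open sets in every dimension, compared with depth $\lceil\log_2(d+1)\rceil+1$ in \cite[Theorem 2]{DMZ}. For ReLU and approximation in $L^p(\R^d)$, depth $3$ appears in \cite{WQ}.

\subsection{GELU on the disc}

One of the $p$-Laplace experiments in \cite{DMZ} uses GELU networks with three hidden layers on the disc. By Theorem~\ref{thm:rigid}, no nonzero GELU network vanishes on even a short arc of the circle. With unrestricted weights and growing width, every penalty sequence still gives convergence, by Proposition~\ref{prop:sat}. Under any sequence of weight bounds, however large, a sufficiently fast penalty instead drives the method to zero, by Corollary~\ref{cor:collapse}. The same three statements hold for tanh, sigmoid, softplus, SiLU and Mish.

\subsection{A rational activation on the L-shaped domain}

Let $\Omega=(-1,1)^2\setminus([0,1]\times[-1,0])$, $\rho(t)=1/(1+t^2)$, $f\equiv1$ and $L=3$. By Theorem~\ref{thm:sharp}, the method converges to $u^f$ if $\lambda_n=\exp(n^3/\log n)$. It does not converge to $u^f$ if $\lambda_n=\exp(cn^3)$, however small $c>0$ is. If $\lambda_n=\exp(n^3\log n)$, it converges to the solutions of three separate Dirichlet problems on the unit squares that make up $\Omega^\flat$. A fourth hidden layer restores convergence to $u^f$ for all three sequences.

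\appendix
\section{Boundary rigidity for GELU}\label{app:gelu}

Put $\Psi(t)=\int_0^te^{-\tau^2/2}\,\mathrm d\tau$. Then GELU equals $t/2+t\Psi(t)/\sqrt{2\pi}$, and $t\Psi(t)$ is even. A separate argument is needed because Gaussians can satisfy new relations on $\Gamma$. For instance, $e^{-x_1^2/2}e^{-x_2^2/2}$ is constant on the unit circle. We show that the functions $\Psi(v)$ remain independent, following the method of Ax \cite{Ax} and Rosenlicht \cite{Ros}. A general framework for statements of this type is given in \cite{BCFN}.

Let $K$ be a finitely generated field extension of $\C$. We use the following standard facts about its K\"ahler differentials $\Omega^1_{K/\C}$, see \cite{Ros}.
\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} Their dimension over $K$ is $\trdeg K$. Elements of $K$ are algebraically dependent over $\C$ exactly when their differentials are linearly dependent over $K$.
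\item\label{D2} A $\C$-derivation $D$ of $K$ has an additive Lie derivative $\mathcal L_D$ with $\mathcal L_D(a\,\mathrm db)=Da\,\mathrm db+a\,\mathrm d(Db)$.
\item\label{D3} If $c_1,\dots,c_k\in\C$ are linearly independent over $\Q$ and $\sum_jc_j\,\mathrm da_j/a_j=\mathrm db$ with $a_j\in K\setminus\{0\}$ and $b\in K$, then all $a_j$ lie in $\C$.
\end{enumerate}

\begin{lemma}\label{lem:erf}
Let $v_1,\dots,v_n$ be non-constant real analytic functions on a curved algebraic piece $\Gamma$, and put $y_i=\Psi(v_i)$. Suppose that $v_i\neq\pm v_j$ for $i\ne j$ and that $v_i\in\R[\bar x,y_1,\dots,y_{i-1}]$ for all $i$. Then $y_1,\dots,y_n$ are algebraically independent over $\C(\bar x)$.
\end{lemma}
\begin{proof}
Let $m=d-1$ and $E_i=e^{-v_i^2/2}$. Adjoin $E_1,y_1,E_2,y_2,\dots$ to $\C(\bar x)$ one at a time. At any stage, let $K$ be the resulting field and $l$ the number of adjoined $y_i$. Let $r$ be the dimension over $\Q$, modulo constants, of the span of those $v_i^2$ for which $E_i$ has been adjoined. Integer relations among the $v_i^2$ give multiplicative relations among the $E_i$, so $\trdeg K\le m+r+l$. If equality holds at the final stage, the lemma follows. Otherwise, stop at the first stage where it fails. Then
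\[
\trdeg K=m+r+l-1 .
\]

\emph{Step 1: a relation with constant coefficients.} After relabelling, $x_1,\dots,x_m$ are local coordinates on $\Gamma$. The corresponding partial derivatives $D_1,\dots,D_m$ preserve $\C(\bar x)$, since $\bar x_d$ is algebraic over the other coordinates. By the chain rule they preserve $K$, and their common kernel is $\C$. For the adjoined elements define
\[
\eta_i=\frac{\mathrm dE_i}{E_i}+v_i\,\mathrm dv_i,\qquad\alpha_i=\mathrm dy_i-E_i\,\mathrm dv_i-y_i\eta_i .
\]
These forms vanish on $D_1,\dots,D_m$. Together with $\mathrm d\bar x_1,\dots,\mathrm d\bar x_m$, they span $\Omega^1_{K/\C}$, as one sees by solving successively for $\mathrm dE_i$ and $\mathrm dy_i$. Hence they span the annihilator of $D_1,\dots,D_m$, which has dimension $r+l-1$ by \ref{D1}.

Choose a basis $(v_j^2)_{j\in I}$, $|I|=r$, of the span defining $r$. If $v_i^2-\sum_{j\in I}q_jv_j^2$ is constant, with $q_j\in\Q$, then $\eta_i=\sum_{j\in I}q_j\eta_j$. Therefore the $r+l$ forms $\alpha_i$ and $\eta_j$, $j\in I$, satisfy exactly one nontrivial linear relation over $K$, up to a factor:
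\begin{equation}\label{eq:rel}
\sum_ic_i\alpha_i+\beta=0,\qquad\beta=\sum_{j\in I}b_j\eta_j .
\end{equation}
For $D\in\{D_1,\dots,D_m\}$, the identities $DE_i=-E_iv_iDv_i$ and $Dy_i=E_iDv_i$ together with \ref{D2} give
\[
\mathcal L_D\eta_i=0,\qquad\mathcal L_D(\mathrm dy_i-E_i\,\mathrm dv_i)=(Dy_i)\,\eta_i,\qquad\mathcal L_D\alpha_i=0 .
\]
Normalize one coefficient in \eqref{eq:rel} to $1$ and apply $\mathcal L_D$. The result is a relation in which that coefficient is zero, so it is trivial. Thus all $c_i$ and $b_j$ lie in $\C$.

Suppose that all $c_i$ vanish. Then $\sum_jb_j\,\mathrm dE_j/E_j$ is exact. Expanding the $b_j$ in a $\mathbb Z$-basis of the additive group they generate and using \ref{D3}, we find that a nontrivial product of integer powers of the $E_j$, $j\in I$, is constant. This contradicts the choice of $I$. We may therefore assume $c_{i_0}=1$ for some $i_0$. The forms $\alpha_i$, $i\ne i_0$, and $\eta_j$, $j\in I$, are then linearly independent over $K$. Write $v=v_{i_0}$, $E=E_{i_0}$ and $\eta=\eta_{i_0}$. Since $v^2$ is not constant, $\eta\ne0$.

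\emph{Step 2: only one Gaussian occurs.} We have $\mathrm d\eta_i=0$ and $\mathrm d\alpha_i=-\alpha_i\wedge\eta_i$. The exterior derivative of \eqref{eq:rel} thus gives $\sum_ic_i\alpha_i\wedge\eta_i=0$. Subtracting the wedge product of \eqref{eq:rel} with $\eta$, we obtain
\[
\sum_{i\ne i_0}c_i\,\alpha_i\wedge(\eta_i-\eta)=\beta\wedge\eta .
\]
By linear independence, $\eta_i=\eta$ whenever $c_i\ne0$, and $\beta=b\eta$. Here $b\in\C$, because $\beta$ and $\eta$ have constant coefficients in the basis $(\eta_j)_{j\in I}$. From now on we keep only the indices with $c_i\neq0$. For these, $v_i^2=v^2+a_i$ and $E_i=k_iE$ with constants $a_i$ and $k_i$. Moreover, $a_i\ne0$ for $i\ne i_0$, since $v_i\ne\pm v$.

\emph{Step 3: a differential equation without rational solutions.} Put $h=(\sum_ic_iy_i-b)/E$. Since $\mathrm dv_i=(v/v_i)\,\mathrm dv$, relation \eqref{eq:rel} becomes
\[
\mathrm dh=\Big(vh+1+\sum_{i\ne i_0}c_ik_i\frac v{v_i}\Big)\mathrm dv .
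\]
The function $v$ is transcendental over $\C$, and by \ref{D1}, $h$ is algebraic over $\C(v)$. In the finite extension of $\C(v)$ generated by $h$ and the $v_i$, with $'=\mathrm d/\mathrm dv$, we have
\[
h'-vh=1+\sum_{i\ne i_0}c_ik_i\frac v{v_i}.
\]
Apply the normalized field trace to $\C(v)$, which commutes with differentiation. For $a_i\ne0$, the polynomial $v^2+a_i$ is not a square in $\C(v)$, so $1/v_i$ has trace zero. We obtain $P\in\C(v)$ with $P'-vP=1$. A finite pole of $P$ would give a pole on the left side, so $P$ is a nonzero polynomial. But then the left side has positive degree, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid} for GELU]
Consider lists $w_1,\dots,w_n$ of functions on $\R^d$, possibly empty, together with the spaces
\[
V_k=\operatorname{span}_\R\{1,x_1,\dots,x_d,\,w_1\Psi(w_1),\dots,w_k\Psi(w_k)\}.
\]
Call a list \emph{reduced} if $w_i\in V_{i-1}$ for all $i$, and the restrictions $\bar w_i$ are non-constant and pairwise distinct up to sign. Lemma~\ref{lem:erf} applies to these restrictions.

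For a reduced list, restriction to $\Gamma$ is injective on $V_n$. Indeed, suppose $\bar\ell+\sum_ic_i\bar w_i\Psi(\bar w_i)=0$ with $\ell$ affine. If $i$ were the largest index with $c_i\ne0$, then $\Psi(\bar w_i)$ would be a rational function of $\bar x$ and the earlier $\Psi(\bar w_j)$, contrary to Lemma~\ref{lem:erf}. So all $c_i$ vanish, and then $\ell=0$ because $\Gamma$ lies in no hyperplane.

Now let $w\in V_n$. If $\bar w$ is constant or equals some $\pm\bar w_i$, the same identity holds on $\R^d$ by injectivity, and $\rho(w)\in V_n$. Otherwise, appending $w$ gives a reduced list with $\rho(w)\in V_{n+1}$. By induction over the neurons, any two GELU networks lie in the space $V_n$ of a common reduced list. If they agree on $\Gamma$, they are equal.
\end{proof}

\end{document}
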